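# FACTORIZED DETERMINISTIC POLICY GRADIENTS CAN FOLLOW ANY DYNAMICS IN CONCAVE COOPERATIVE GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A common way to lower the variance of multi-agent policy gradients is to differentiate a factorized critic at the agents' mean action. The resulting bias is usually viewed as a small change of objective that fades with the exploration noise. We show that this view fails even for strongly concave team rewards and exactly fitted critics. Give the factorized deterministic gradient any weight $\nu>0$. Then, for every smooth vector field on a ball, there is one strongly concave game in which learning follows that field at all sufficiently small noise levels. Learning can therefore settle at a prescribed suboptimal point, cycle, or be chaotic. The result covers additive critics, coordination graphs of any bounded order, and MADDPG with an exact critic. We also determine what is safe. Among all ways of averaging the slope of an additive critic, only the unbiased one escapes this behavior. For concave $L$-Lipschitz rewards, improvement is guaranteed when the true gradient has norm above $L\nu/\sqrt{1+\nu^2}$, and this threshold is sharp at every noise level.

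## 1 INTRODUCTION

In cooperative multi-agent reinforcement learning (MARL), all agents share one reward. Their stochastic policy gradients are therefore the components of a single gradient, and exact learning is gradient ascent. This separates cooperative problems from general games, where gradient learners can cycle (Mazumdar et al. (2020)).

Stochastic gradients are noisy, so continuous-action methods often use deterministic ones (Silver et al. (2014); Lowe et al. (2017)), frequently with a factorized critic (Wang et al. (2020); Peng et al. (2021)). The Multi-Agent Interpolated Policy Gradient, MAIPG (Anonymous), makes the trade-off explicit. It gives weight $1-\nu$ to the stochastic gradient and weight $\nu$ to the deterministic gradient of a factorized critic fitted on-policy.

The MAIPG paper gives three reasons to consider the bias harmless. Factorization changes the objective little when the policy is nearly deterministic (its Proposition 4). Interpolation rarely creates bad limit points in matrix games (its Appendix F). An idealized update, which uses the true value function, converges (its Appendix G). These leave open the question that matters to a user: once the critic is actually factorized, does learning still approximately optimize the team reward?

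We answer this question for linear factorizations with continuous actions. The answer is no, and the failure is as general as it could be. In strongly concave games, the learning dynamics can reproduce any smooth dynamical system. This holds for every $\nu>0$, and the game does not change as exploration vanishes (Theorem 1). If the game may depend on the noise level, the reward can be analytic, and $d+1$ agents are necessary and sufficient for arbitrary $d$-dimensional dynamics (Theorem 2). In both cases the bias of the objective tends to zero.

We then show that there is no safe biased way to average an additive critic's slope (Theorem 3), and we find the exact guarantee that survives for a given $\nu$ (Theorem 4). Annealing $\nu$ restores convergence to the optimal value, whereas small exploration does not.

## 2 BACKGROUND

### 2.1 PRELIMINARIES

We consider a cooperative game with one state and $n$ agents. Agent $i$ chooses $a_i\in\mathbb R$, and the team receives $Q(a)$. This is a multi-agent Markov decision process whose action-value functions equal $Q$ up to a constant, so our negative results apply to that model too. All rewards are locally Lipschitz, with gradients of at most linear growth.

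The policy is Gaussian: $a=\mu+\sigma z$, with $z\sim N(0,I)$. The mean $\mu$ is learned, and $\sigma>0$ is the exploration level. The objective is $J(\mu)=\mathbb E\,Q(\mu+\sigma z)$.

We call $Q$ *strongly concave* if $Q(a)+|a|^2/4$ is concave; the constant only fixes the unit of time. A function is *regular* if it is smooth and each of its derivatives of order at least two is bounded. Constants $C$, $c$ and those in $O(\cdot)$ never depend on $\sigma$ or on the initial policy.

### 2.2 VALUE FACTORIZATION

A *factorization structure* is a family $\mathcal F$ of sets of agents that contains all singletons and is closed under taking subsets. Its critics are the sums $\sum_{S\in\mathcal F}q_S(a_S)$ with square-integrable terms. Sets of size at most one give the *additive* critic of VDN (Sunehag et al. (2017)). Larger sets give coordination graphs. If $\mathcal F$ contains the whole team, the critic is *joint*.

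As in Eq. (14) of the MAIPG paper, the critic $\hat Q$ minimizes squared error under the current policy. Let $E_j$ average over $a_j\sim N(\mu_j,\sigma^2)$. By the orthogonal decomposition of Hoeffding (1948), the unique continuous minimizer is

$$\hat Q=\sum_{S\in\mathcal F}\ \prod_{j\in S}(I-E_j)\prod_{j\notin S}E_j\,Q. \tag{1}$$

### 2.3 INTERPOLATED POLICY GRADIENT

The mean MAIPG update (its Eq. (10)) and the associated learning dynamics are

$$\mathcal VQ(\mu)=(1-\nu)\nabla J(\mu)+\nu\,\nabla_a\hat Q(a)\big|_{a=\mu},\qquad \dot\mu=\mathcal VQ(\mu). \tag{2}$$

The critic is refitted at every $\mu$, so there is no sampling error or critic lag. The operator $\mathcal V$ is linear in $Q$. Unless stated otherwise, $\nu\in(0,1]$ is fixed.

For the additive critic, put $q_i(b)=\mathbb E[Q(a)\mid a_i=b]$. Then

$$(\mathcal VQ)_i=(1-\nu)\,\mathbb E\,q_i'(a_i)+\nu\,q_i'(\mu_i). \tag{3}$$

At $\nu=1$, with data from the current policy, (3) is also the mean update of independent DDPG, deterministic DOP (Wang et al. (2020)), and FACMAC with an additive mixer (Peng et al. (2021)). It is the mean update of MADDPG (Lowe et al. (2017)) as well, even with an exact joint critic. This is because MADDPG differentiates at the agent's own mean action and its teammates' sampled actions.

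## 3 METHOD

We split a reward into a smooth part and several kinks, and compute the update for each. Proofs for this and the following sections are in Appendix B.

### 3.1 THE SMOOTH PART

**Proposition 1** (smooth rewards). *If $f$ is regular, then $\mathcal Vf(\mu)$ extends to a smooth function of $(\mu,\sigma)\in\mathbb R^n\times\mathbb R$, and*

$$|\mathcal Vf(\mu)-\nabla f(\mu)|\le C\sigma\sup\|\nabla^2f\|,$$

*where $C$ depends only on $n$ and $\mathcal F$. If $f$ is quadratic, then $\mathcal Vf=\nabla f$.*

This is the familiar reason to expect small bias. It does not apply to absolute values, maxima, or exact penalties for shared constraints.

### 3.2 DRIFT ALONG A KINK

Let $w$ be a unit vector with at least two nonzero entries, and put $\tau=\langle w,\mu\rangle/\sigma$. For the additive critic, (3) gives

$$\big(\mathcal V|\langle w,\cdot\rangle|\big)_i=w_iG_i(\tau),\qquad G_i(\tau)=(1-\nu)\operatorname{erf}\frac{\tau}{\sqrt2}+\nu\operatorname{erf}\frac{\tau}{\sqrt{2(1-w_i^2)}}. \tag{4}$$

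In the deterministic term, each agent sees the kink blurred by everyone's noise except its own. Agents with different weights therefore disagree about the slope. The update is then not parallel to $w$, and it moves the team in a direction along which the reward is constant. Reducing $\sigma$ narrows the region where this happens but leaves the speed unchanged. Every incomplete factorization has this effect.

**Proposition 2** (drift along a kink). *Let $S$ be a minimal set of agents not in $\mathcal F$. There are orthonormal vectors $w,e$ supported on $S$, and smooth functions $G,H$ independent of $\sigma$, such that*

$$\mathcal V\big(-|\langle w,\cdot\rangle|\big)(\mu)=-G(\tau)\,w+H(\tau)\,e,\qquad \tau=\langle w,\mu\rangle/\sigma .$$

*These functions and their derivatives are bounded, $G(\pm\infty)=\pm1$, $H(\pm\infty)=0$, and*

$$G(0)=H(0)=0,\quad G'(0)>0,\quad H'(0)\ne0,\quad \inf_{|\tau|\ge\eta}\operatorname{sgn}(\tau)G(\tau)>0\ \ \text{for all }\eta>0. \tag{5}$$

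A smooth force across the kink selects the value of $\tau$ at which $G$ balances it. That value in turn sets the speed $H(\tau)$ along the kink. We will use one kink to control each coordinate of a prescribed vector field.

## 4 THEORETICAL ANALYSIS

### 4.1 UNIVERSALITY IN A FIXED CONCAVE GAME

**Theorem 1** (universality). *Suppose that $d$ pairwise disjoint sets of agents are missing from $\mathcal F$. Let $V$ be any smooth vector field on $\mathbb R^d$ that equals $-x$ outside a compact set. There are a reward*

$$Q(a)=f(a)-A\sum_{l=1}^d|\langle w_l,a\rangle|,\qquad f\text{ regular},$$

*and a $d$-dimensional subspace $\mathcal M$, both independent of $\sigma$, with the following properties. Here $x$ denotes orthonormal coordinates of the projection onto $\mathcal M$.*

*(a) $Q$ is strongly concave, is maximized at the origin, and equals $-|x|^2/2$ on $\mathcal M$.*

*(b) For all sufficiently small $\sigma$, every solution of (2) satisfies $\limsup_{t\to\infty}\operatorname{dist}(\mu(t),\mathcal M)\le C\sigma$ and*

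$$|\dot x-V(x)|\le C\sigma\qquad\text{for all }t\ge C\log(2+|\mu(0)|).$$

*(c) If $V$ has a hyperbolic attractor, then for all sufficiently small $\sigma$, (2) has a nearby attractor with an orbit-equivalent flow.*

The condition at infinity does not restrict $V$ on any given ball. Additive critics need only $2d$ agents. Critics with all interactions up to order $k$ need $(k+1)d$. Part (c) includes stable limit cycles and chaotic hyperbolic attractors.

The case $d=1$ already classifies the factorization structures. For a joint critic, (2) is the supergradient flow of $(1-\nu)J+\nu Q$. With a strongly concave reward, it converges to a point that tends to the optimum as $\sigma\to0$. For any other structure, choose $x_0\neq0$ and a field $V$ with the sign of $x_0-x$. Every trajectory then ends within $o(1)$ of $x_0$ and loses $x_0^2/2-o(1)$. Thus **only the joint critic is consistent as exploration vanishes**.

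### 4.2 ANALYTIC REWARDS AND THE NUMBER OF AGENTS

At a fixed exploration level, kinks are unnecessary and the realization can be exact.

**Theorem 2** (exact realization). *Use the additive critic with $n=d+1$ agents. Let $V(x)=-x+U(x)$, where $U:\mathbb R^d\to\mathbb R^d$ is a trigonometric polynomial. For every sufficiently small $\sigma$, there is an analytic, regular, strongly concave reward, with Hessian $O(1/\sigma)$, such that:*

*(a) a hyperplane $\mathcal M$ is invariant under (2), and the dynamics on it are exactly $\dot x=V(x)$;*

*(b) every solution satisfies $\operatorname{dist}(\mu(t),\mathcal M)\le e^{-t/\sigma}\operatorname{dist}(\mu(0),\mathcal M)$.*

*Conversely, for the additive critic and any regular strongly concave reward with maximizer $a^*$,*

$$\operatorname{div}\mathcal VQ<0,\qquad \limsup_{t\to\infty}|\mu(t)-a^*|\le C\sigma\sup\|\nabla^2Q\|. \tag{6}$$

Fields of this form are dense in $C^r$ on any ball, for every $r$. By (6), learning contracts volume, so $d$ agents cannot realize arbitrary $d$-dimensional dynamics. By (6) again, the order $1/\sigma$ of the Hessian cannot be lowered.

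In the games of Theorems 1 and 2, the interpolated objective $\hat J=(1-\nu)J+\nu\hat Q(\mu)$ satisfies $\sup_\mu|J-\hat J|=O(\sigma)$ (Appendix B.3). A small bias in the objective therefore says nothing, by itself, about where learning goes.

### 4.3 THE ONLY SAFE AVERAGE OF AN ADDITIVE CRITIC

One might try to repair (3) by evaluating the slope elsewhere, for example at actions with reduced or clipped noise. For a probability law $\rho$ with finite moments, consider

$$(\mathcal V_\rho Q)_i=\int q_i'(\mu_i+\sigma\zeta)\,\rho(d\zeta). \tag{7}$$

MAIPG corresponds to $\rho=(1-\nu)N(0,1)+\nu\delta_0$.

**Theorem 3** (unbiased or universal). *If $\rho=N(0,1)$, then $\mathcal V_\rho Q=\nabla J$ for every reward. For any other $\rho$, and every $V$ as in Theorem 1, there is a strongly concave game with $2d$ agents, independent of $\sigma$, in which $\dot\mu=\mathcal V_\rho Q$ satisfies conclusions (b) and (c) of Theorem 1.*

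So the repair is unique in this family: differentiate the critic at the *sampled* action. This keeps the variance benefit of factorization. For an $L$-Lipschitz reward, the estimator $(q_i'(a_i))_i$ has total variance at most $L^2$, whatever the number of agents.

### 4.4 A SHARP PERFORMANCE BOUND

The construction in Theorem 1 needs steeper rewards as $\nu$ decreases. The next result gives the exact relation between steepness and $\nu$. If $q_i$ has a kink at $\mu_i$, any supergradient may be used in (3).

**Theorem 4** (improvement threshold). *Use the additive critic, and let $\kappa=\nu/\sqrt{1+\nu^2}$.*

*(a) For every concave $L$-Lipschitz reward, and all $n$, $\sigma$ and $\mu$,*

$$|\mathcal VQ-\nabla J|\le\nu\sqrt{L^2-|\nabla J|^2}.$$

*In particular, $J$ strictly increases along (2) wherever $|\nabla J|>\kappa L$.*

*(b) For every $0<\lambda<\kappa L$ and every $\sigma>0$, some concave $L$-Lipschitz game has a trajectory on which $|\nabla J|=\lambda$, the update points exactly opposite to $\nabla J$, and $J\to-\infty$.*

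*(c) In the setting of (a), suppose that $J$ has bounded superlevel sets and the weight is annealed so that $\nu(t)\to0$. Then $J(\mu(t))\to\max J$ along every solution.*

The reason is that, for a concave reward, $q_i'$ is monotone. The deterministic update is therefore a *median* of the sampled slope $q_i'(a_i)$, while the true gradient is its *mean*. Shrinking the noise need not bring them together.

## 5 EXAMPLES

All examples use the additive critic.

### 5.1 ONE SHARED CONSTRAINT

Failure does not require a specially designed game. Consider

$$Q(a)=f(a)-A\,|\langle w,a\rangle-D|,\qquad |w|=1,$$

with $f$ regular and concave. For instance, suppliers may be jointly penalized for missing a demand $D$. If a maximizer $a^*$ meets the demand exactly, then $\nabla f(a^*)=bw$ for some $|b|\le A$.

**Proposition 3** (generic failure). *Suppose that $0<|b|<A$ and two nonzero entries of $w$ differ in magnitude. Then some fixed neighborhood of $a^*$ contains no rest point of (2) for any sufficiently small $\sigma$.*

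No optimizer that seeks a zero of the mean update can correct this.

### 5.2 THREE AGENTS THAT DO NOT CONVERGE

Apply Theorem 2 to

$$V(x)=-x+B\begin{pmatrix}\sin x_1\\ \sin x_2\end{pmatrix},\qquad B=\begin{pmatrix}1.1&-0.5\\0.5&1.1\end{pmatrix}.$$

**Proposition 4** (non-convergence). *For small $\sigma$, almost every solution in this three-agent game fails to converge and satisfies*

$$\liminf_{t\to\infty}\big[\max Q-Q(\mu(t))\big]\ge0.1.$$

*The iteration $\mu_{k+1}=\mu_k+\alpha_k\mathcal VQ(\mu_k)$ also fails to converge from every nonzero point of $\mathcal M$, whenever $0<\alpha_k\le1/3$ and $\sum_k\alpha_k=\infty$.*

Hence the convergence result for the idealized MAIPG gradient does not extend to the fitted critic. With regular strongly concave rewards, two agents cannot cycle, by (6) and Bendixson's criterion.

### 5.3 PENALIZED LEAST SQUARES

With more agents, the smooth part of the reward can be quadratic.

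**Proposition 5** (least-squares games). *Let $V$ be continuous on a closed ball $\mathcal B\subset\mathbb R^d$, and let $\varepsilon>0$. There are a strongly concave reward*

$$Q(a)=-|Ma-m|^2-\|Wa\|_1$$

*and a linear observable $p=p(\mu)$, mapping $\ker W$ onto $\mathbb R^d$, with the following property. For all small $\sigma$, every solution starting in $\ker W$ satisfies $|\dot p-V(p)|\le\varepsilon$ at each time $t\ge C\sigma\log(1/\sigma)$ up to which $p$ has stayed in $\mathcal B$.*

In this game, each pair of agents acts as one neuron of a recurrent neural network.

## 6 CONCLUSION AND FUTURE WORKS

A factorized deterministic gradient does not in general ascend a nearby objective. Any positive weight on it permits arbitrary dynamics in strongly concave cooperative games, however small the exploration. Differentiating at sampled actions removes the problem, and annealing $\nu$ removes it in the limit for concave Lipschitz rewards. Our results concern mean updates, continuous actions and linear factorizations. They do not cover nonlinear mixers such as QMIX, whose least-squares fit is not linear in the reward. Whether those are also universal remains open.

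## A RELATED WORKS

**Factorized critics.** The closed form of the additive fit appears in Wang et al. (2021). The fact that marginal critics preserve the stochastic gradient, which is the easy half of Theorem 3, is known (Wang et al. (2020); Lyu et al. (2021)). DOP and MAIPG support their deterministic updates by Taylor bounds on the critic's error. Silver et al. (2014) identify the deterministic gradient as a small-noise limit under smoothness assumptions. Proposition 1 is in the spirit of those results.

**Failures of cooperative learning.** Relative overgeneralization (Wei and Luke (2016)) favors a broad local optimum over a narrow global one. Our rewards have a single local optimum. Coordinate ascent can stall at a nonseparable kink (see Tseng (2001)), because such points may be Nash equilibria. That does not explain sustained motion, and the games of Theorem 2 have a unique Nash equilibrium. Zhang et al. (2026) remark that factorized updates can be non-integrable under a shared reward. We know of no earlier universality theorem for cooperative policy gradients.

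**Universal dynamics.** Andrade et al. (2021) approximate arbitrary dynamics by replicator learning in general matrix games. The idea of placing a prescribed flow on an attracting hypersurface, used in Theorem 2, goes back to Smale (1976). It is known that smoothing the components of a discontinuous field differently can change its sliding motion (Jeffrey (2014)). Here the least-squares fit produces such a smoothing by itself. Proposition 5 uses the recurrent-network idea of Funahashi and Nakamura (1993) and the approximation argument of Leshno et al. (1993).

## B OMITTED PROOFS

### B.1 OMITTED PROOFS IN SECTION 3

*Proof of Proposition 1.* Expanding (1) gives $\hat Q=\sum_{S\in\mathcal F}c_S\,\mathbb E[Q\mid a_S]$, with coefficients depending only on $\mathcal F$. The fit reproduces constants and each coordinate $a_i$. Hence $\sum_Sc_S=1$ and $\sum_{S\ni i}c_S=1$.

Let $z^S$ be $z$ with the coordinates in $S$ set to zero. Then

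$$(\mathcal Vf)_i=(1-\nu)\,\mathbb E\,\partial_if(\mu+\sigma z)+\nu\sum_{S\ni i}c_S\,\mathbb E\,\partial_if(\mu+\sigma z^S).$$

The coefficients sum to one. Each expectation is smooth in $(\mu,\sigma)$ and lies within $\sigma\sqrt n\sup\|\nabla^2f\|$ of $\partial_if(\mu)$. It equals $\partial_if(\mu)$ when $\partial_if$ is affine. ∎

*Proof of Proposition 2.* Write $S=\{1,\dots,k\}$, where $k\ge2$. Choose a unit vector $w$ supported on $S$ with $0<w_1<w_2=\dots=w_k$, and let $g(a)=|\langle w,a\rangle|$. The function $g$ depends only on $a_S$, and every proper subset of $S$ is in $\mathcal F$. So (1) gives

$$\hat g=g-\prod_{j\in S}(I-E_j)g=\sum_{\emptyset\ne T\subseteq S}(-1)^{|T|+1}\Big(\prod_{j\in T}E_j\Big)g .$$

Each function $(\prod_{j\in T}E_j)g$ is smooth. Its derivative in $a_i$ at $a=\mu$ is zero if $i\in T$. Otherwise it is

$$w_i\operatorname{erf}\frac{\tau}{\sqrt2\,|w_T|}=\frac{2w_i}{\pi}\int_0^\infty e^{-|w_T|^2\xi^2/2}\,\frac{\sin\tau\xi}{\xi}\,d\xi .$$

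Sum over $T$ and add the stochastic term. The update vanishes outside $S$, and for $i\in S$ it is $(\mathcal Vg)_i=w_iG_i(\tau)$, where

$$G_i(\tau)=\frac2\pi\int_0^\infty k_i(\xi)\frac{\sin\tau\xi}{\xi}\,d\xi,$$

$$k_i(\xi)=(1-\nu)e^{-\xi^2/2}+\nu\Big[1-\prod_{j\in S\setminus\{i\}}\big(1-e^{-w_j^2\xi^2/2}\big)\Big].$$

Each $G_i$ is a finite combination of error functions with coefficients summing to one. It is therefore odd, is bounded together with its derivatives, and tends to $1$ at $+\infty$.

The function $k_i(\xi)/\xi$ is positive and strictly decreasing. Pairing consecutive half-periods of the sine shows that $G_i(\tau)>0$ for $\tau>0$. Also $G_i'(0)=\frac2\pi\int_0^\infty k_i>0$. Finally, $G_2=\dots=G_k$, and $w_1<w_2$ gives $k_2>k_1$ on $(0,\infty)$. Thus $G_2'(0)>G_1'(0)$.

Write $w=\alpha v_1+\alpha'v_2$, where $v_1$ is the first coordinate vector and $v_2$ is the normalized indicator of $\{2,\dots,k\}$. Put $e=\alpha'v_1-\alpha v_2$. Since $\mathcal Vg=\alpha G_1v_1+\alpha'G_2v_2$, the proposition holds with

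$$G=\alpha^2G_1+\alpha'^2G_2,\qquad H=\alpha\alpha'(G_2-G_1). \tag{8}$$

∎

### B.2 OMITTED PROOFS IN SECTION 4.1

*Proof of Theorem 1.* Shrink the $d$ missing sets to minimal ones. From now on, let $w_l,e_l,G_l,H_l$ denote the objects that Proposition 2 gives for the $l$-th set. Use the orthonormal coordinates $x_l=\langle e_l,a\rangle$ and $y_l=\langle w_l,a\rangle$, with $u$ for the remaining directions. Let $\mathcal M=\{y=0,\ u=0\}$.

**Construction.** By (5), there is $\eta>0$ such that $G_l'\ge c>0$ and $H_l'\ne0$ on $[-\eta,\eta]$ for all $l$. Let

$$g_0=\min_l\inf_{|\tau|\ge\eta}|G_l(\tau)|\in(0,1].$$

The field $U(x)=V(x)+x$ is smooth and compactly supported. For large $A$, the local inverses of the $H_l$ define

$$\tau_l^*(x)=H_l^{-1}\big(U_l(x)/A\big)\in(-\eta,\eta),\qquad b_l(x)=A\,G_l(\tau_l^*(x)),$$

with $|b_l|\le Ag_0/2$. These functions are smooth and compactly supported. Set

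$$f=-\frac{|x|^2+|u|^2+K|y|^2}{2}+\sum_l b_l(x)\,\delta\sin\frac{y_l}{\delta},\qquad Q=f-A\|y\|_1 .$$

**Part (a).** The Hessian of the last sum in $f$ has $xx$, $xy$ and $yy$ blocks of norm at most $C_1\delta$, $C_1$ and $C_1/\delta$. Here $C_1$ depends on neither $\delta$ nor $K$. Choose $\delta\le1/(4C_1)$, and then $K\ge1+4C_1^2+C_1/\delta$. The inequality $2C_1rs\le r^2/4+4C_1^2s^2$ gives $\nabla^2f\preceq-I/2$, so $Q$ is strongly concave.

Since $|b_l|\le A/2$, we have $Q\le-|a|^2/2$, with equality on $\mathcal M$. This proves (a).

**Part (b).** For each $\sigma$ the field is globally Lipschitz, so solutions exist for all time. By Propositions 1 and 2, uniformly in $\mu$,

$$\begin{aligned}
\dot x_l&=-x_l+AH_l(y_l/\sigma)+\sum_j\partial_lb_j(x)\,\delta\sin(y_j/\delta)+O(\sigma),\\
\dot y_l&=-Ky_l-AG_l(y_l/\sigma)+b_l(x)\cos(y_l/\delta)+O(\sigma),\\
\dot u&=-u+O(\sigma).
\end{aligned}\tag{9}$$

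If $|y_l|\ge\eta\sigma$ and $\sigma$ is small, then

$$\tfrac{d}{dt}|y_l|\le-|y_l|-Ag_0/4.$$

Hence the layer $\|y\|_\infty\le\eta\sigma$ is reached within time $C\log(2+|\mu(0)|)$ and is never left. Together with the equation for $u$, this proves the distance bound.

Inside the layer, put $\tau=y/\sigma$. Then (9) becomes

$$\dot x_l=-x_l+AH_l(\tau_l)+O(\sigma),\qquad \sigma\dot\tau_l=-A\big[G_l(\tau_l)-G_l(\tau_l^*(x))\big]+O(\sigma). \tag{10}$$

The velocity $\dot x$ is bounded on the support of $\tau^*$, so $\frac{d}{dt}\tau^*(x(t))=O(1)$. Both $\tau_l$ and $\tau_l^*$ lie in $[-\eta,\eta]$. Therefore $\Delta_l=|\tau_l-\tau_l^*(x)|$ satisfies, almost everywhere,

$$\dot\Delta_l\le-\frac{cA}{\sigma}\Delta_l+C. \tag{11}$$

After a further time $C\sigma\log(1/\sigma)$, we have $\Delta_l\le C\sigma$ forever. Substituting in (10) gives $\dot x=-x+U(x)+O(\sigma)$, which proves (b).

**Part (c).** We use two standard results.

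1. (Fenichel (1979).) Consider $\dot p=F_1(p,\tau,\sigma)$ and $\sigma\dot\tau=F_2(p,\tau,\sigma)$, with $F_1,F_2$ smooth. Suppose that, for $p$ in a closed ball, $F_2(p,\tau^*(p),0)=0$ and the eigenvalues of $\partial_\tau F_2$ there have negative real parts. Then for small $\sigma$ there is a locally invariant, normally attracting graph $\tau=\tau_\sigma(p)$, and $\tau_\sigma\to\tau^*$ in $C^1$.

2. (Structural stability; Katok and Hasselblatt (1995), Chapter 18.) Under a sufficiently $C^1$-small change of the vector field, a hyperbolic attractor persists as a nearby attractor with an orbit-equivalent flow.

Take $p=(x,u)$. In the variables $(p,\tau)$, the kink terms do not depend on $\sigma$. The other terms are smooth through $\sigma=0$ by Proposition 1. At $\sigma=0$ and $\tau=\tau^*(x)$,

$$F_2=0,\qquad \partial_\tau F_2=-A\operatorname{diag}\big(G_l'(\tau_l^*)\big)\prec0.$$

So the field on the attracting graph converges in $C^1$ to $(V(x),-u)$ on any fixed ball. A hyperbolic attractor of $V$, placed at $u=0$, is a hyperbolic attractor of this limit field. The second result completes the proof. ∎

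### B.3 OMITTED PROOFS IN SECTION 4.2

*Proof of Theorem 2.* Choose a unit vector $w$ with distinct positive entries. Let $\mathcal M=w^\perp$, and write $a=x+yw$ with $x\in\mathcal M$. Write $U(x)=\operatorname{Re}\sum_kc_ke^{\mathrm i\langle k,x\rangle}$. This is a finite sum with $k\in\mathcal M$ and $c_k\in\mathcal M+\mathrm i\mathcal M$.

Extend $\mathcal V$ complex-linearly. For a plane wave, (3) gives

$$\mathcal Ve^{\mathrm i\langle\xi,\cdot\rangle}(\mu)=\frac{\mathrm i}{\sigma}\,m(\sigma\xi)\,e^{\mathrm i\langle\xi,\mu\rangle},\qquad m_j(\zeta)=\zeta_je^{-|\zeta|^2/2}\big(1-\nu+\nu e^{\zeta_j^2/2}\big).$$

The $n$ functions $\lambda\mapsto e^{\lambda^2/2}m_j(\lambda w)$ have distinct growth rates, so they are linearly independent. Hence there are $\lambda_1,\dots,\lambda_n$ for which the vectors $m(\lambda_rw)$ form a basis of $\mathbb R^n$.

For small $\sigma$ and each $k$, the vectors $m(\sigma k+\lambda_rw)$ still form a basis, with bounded inverse matrix. We can therefore solve

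$$\sum_r\alpha_{k,r}\,\mathrm i\,m(\sigma k+\lambda_rw)=c_k,\qquad \alpha_{k,r}=O(1).$$

Define

$$R=\sigma\operatorname{Re}\sum_{k,r}\alpha_{k,r}\,e^{\mathrm i\langle k,x\rangle+\mathrm i\lambda_ry/\sigma},\qquad Q=-\frac{|x|^2}2-\frac{Ky^2}{2\sigma}+R. \tag{12}$$

By construction, $|\mathcal VR-U(x)|\le C_1|y|/\sigma$, with $C_1$ independent of $K$. Quadratics are treated exactly, and $U(x)\perp w$. Thus

$$|\dot x-V(x)|\le C_1|y|/\sigma,\qquad |\dot y+Ky/\sigma|\le C_1|y|/\sigma. \tag{13}$$

Taking $K\ge C_1+1$ proves (a) and (b).

The Hessian of $R$ has $xx$, $xy$ and $yy$ blocks of order $\sigma$, $1$ and $1/\sigma$. As in Appendix B.2, a large constant $K$ makes $Q$ strongly concave for all small $\sigma$.

For (6), the formula in the proof of Proposition 1 has nonnegative coefficients in the additive case. So $\partial(\mathcal VQ)_i/\partial\mu_i$ is an average of $\partial_i^2Q\le-1/2$, and the divergence is negative. Strong concavity and Proposition 1 give

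$$\tfrac d{dt}|\mu-a^*|\le-\tfrac12|\mu-a^*|+C\sigma\sup\|\nabla^2Q\|,$$

which proves the second bound. ∎

*Bias of the objective.* Both $J(\mu)$ and $\hat Q(\mu)$ are affine combinations of terms $\mathbb E\,Q(\mu+\sigma z^S)$. In both constructions, $Q$ is a quadratic with Hessian $O(1/\sigma)$ plus an $O(1)$-Lipschitz function. Each term is therefore $Q(\mu)+O(\sigma)$, uniformly in $\mu$.

### B.4 OMITTED PROOFS IN SECTION 4.3

*Proof of Theorem 3.* If $\rho=N(0,1)$, then (7) equals $\mathbb E\,\partial_iQ(a)=\partial_iJ$.

Suppose that $\rho\ne N(0,1)$. The smoothness and the error bound in Proposition 1 hold for $\mathcal V_\rho$ by the same proof. For a pair of agents with positive weights $w=(\alpha,\alpha')$ and $|w|=1$, the formula of Proposition 2 and (8) hold with

$$G_1(\tau)=\mathbb E\operatorname{sgn}(\tau+\alpha\zeta+\alpha'Z),\qquad G_2(\tau)=\mathbb E\operatorname{sgn}(\tau+\alpha Z+\alpha'\zeta).$$

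Here $\zeta\sim\rho$ and $Z\sim N(0,1)$ are independent. Both functions are smooth with bounded derivatives, have positive slope, and increase from $-1$ to $1$.

As $\alpha\to0$, the two noise terms converge in law to $Z$ and to $\zeta$. Their laws thus differ for some $\alpha>0$, which we fix. Then $H$ is not identically zero and vanishes at infinity, so $H'(\tau_0)\ne0$ for some $\tau_0$. The functions

$$\tilde G(\tau)=G(\tau+\tau_0)-G(\tau_0),\qquad \tilde H(\tau)=H(\tau+\tau_0)-H(\tau_0)$$

satisfy (5). Build $f$ from them as in Appendix B.2, and put

$$Q=f-A\|y\|_1+A\sum_l\big(G(\tau_0)y_l-H(\tau_0)x_l\big).$$

The linear term preserves strong concavity. In the variables $\tilde y_l=y_l-\sigma\tau_0$, the dynamics are (9) with $\tilde G,\tilde H$, because the shift changes the smooth terms by only $O(\sigma)$. The proofs of (b) and (c) now apply unchanged. ∎

### B.5 OMITTED PROOFS IN SECTION 4.4

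*Proof of Theorem 4.* (a) The function $q_i$ is concave, and $\mu_i$ is the median of $a_i$. So every supergradient of $q_i$ at $\mu_i$ is a median of

$$X_i=q_i'(a_i)=\mathbb E[\partial_iQ(a)\mid a_i].$$

The mean of $X_i$ is $\partial_iJ$. A median and a mean differ by at most one standard deviation (Hotelling and Solomons (1932)). Hence

$$|\mathcal VQ-\nabla J|^2\le\nu^2\sum_i\operatorname{Var}X_i\le\nu^2\sum_i\operatorname{Var}\partial_iQ(a)\le\nu^2\big(L^2-|\nabla J|^2\big).$$

It follows that

$$\dot J\ge|\nabla J|\Big(|\nabla J|-\nu\sqrt{L^2-|\nabla J|^2}\Big), \tag{14}$$

which is positive when $|\nabla J|>\kappa L$.

(b) Let $\bar a$ be the average action and $e=\mathbf 1/\sqrt n$. For $\delta>0$, define

$$R(a)=-\frac1{\sqrt n}\sum_j|a_j-\bar a-\delta\sigma|,\qquad Q=\sqrt{L^2-\lambda^2}\,R-\lambda\langle e,a\rangle .$$

The function $R$ is concave, $1$-Lipschitz, and invariant along $e$. So $Q$ is concave and $L$-Lipschitz. On the line spanned by $e$, symmetry gives $\nabla J=-\lambda e$.

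On that line, each agent's deterministic slope for $R$ is $c_n/\sqrt n$, where

$$c_n=\mathbb E\Big[-\epsilon_1+\frac1n\sum_j\epsilon_j\ \Big|\ z_1=0\Big],\qquad \epsilon_j=\operatorname{sgn}(z_j-\bar z-\delta).$$

As $n\to\infty$, $\bar z\to0$ in probability. Thus $c_n\to1-\operatorname{erf}(\delta/\sqrt2)$, and we can make $c_n$ arbitrarily close to one. On the line,

$$\mathcal VQ=\big(\nu c_n\sqrt{L^2-\lambda^2}-\lambda\big)\,e .$$

Since $\lambda<\kappa L$, the coefficient is positive for small $\delta$ and large $n$. The trajectory moves along $e$ at constant speed, and $J\to-\infty$.

(c) Fix $\varepsilon>0$, and let $D_\varepsilon$ be the diameter of $\{J\ge\max J-\varepsilon\}$. Concavity along a segment from a maximizer shows that $|\nabla J|\ge\varepsilon/D_\varepsilon$ wherever $J\le\max J-\varepsilon$. Once $\nu(t)L\le\varepsilon/(2D_\varepsilon)$, (14) gives $\dot J\ge\varepsilon^2/(2D_\varepsilon^2)$ on that set. Hence $J\ge\max J-\varepsilon$ from some time on. ∎

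### B.6 OMITTED PROOFS IN SECTION 5

*Proof of Proposition 3.* Otherwise there are $\sigma_k\to0$ and corresponding rest points $\mu_k\to a^*$. Put $\tau_k=(\langle w,\mu_k\rangle-D)/\sigma_k$. By Proposition 1 and (4), $G_i(\tau_k)\to b/A$ for every $i$ with $w_i\ne0$.

Each $G_i$ is an odd increasing homeomorphism onto $(-1,1)$. So $\tau_k$ tends to a nonzero limit at which all these $G_i$ agree. But for $\tau\ne0$, $|G_i(\tau)|$ is strictly increasing in $|w_i|$. This is a contradiction. ∎

*Proof of Proposition 4.* Write $\sin x=(\sin x_1,\sin x_2)$. If $V(x)=0$, then $|x_i|\le1.6$ and $B^\top x=1.46\sin x$. Take the determinant with $x$ and use $1-r^2/6\le(\sin r)/r\le1$:

$$0.5|x|^2=1.46\,|x_1\sin x_2-x_2\sin x_1|\le1.46\cdot\frac{1.6^2}{12}|x|^2\le0.32|x|^2 .$$

Thus $x=0$, and by (13) the origin is the only rest point of (2). Its eigenvalues are $0.1\pm0.5\mathrm i$ and one negative number. Its stable manifold is a curve, so almost no solution converges.

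For $|x|\le1/2$,

$$\langle x,V(x)\rangle\ge0.1|x|^2-\frac{1.21}{6}|x|^4\ge0.04|x|^2. \tag{15}$$

Along a solution that does not converge, $y\to0$ and $\limsup|x|>0$. The error in (13) tends to zero, so (15) forces $\liminf|x|\ge1/2$. By (12), the loss is then eventually at least $1/8-O(\sigma)$.

The discrete iteration stays in $\mathcal M$, where it reads $x_{k+1}=x_k+\alpha_kV(x_k)$. Since $\sum_k\alpha_k=\infty$, its only possible limit is the origin. It never lands there, because $|V(x)|<3|x|$ for $x\neq0$. By (15), $|x_k|$ cannot decrease while $|x_k|\le1/2$. So the iteration does not converge. ∎

*Proof of Proposition 5.* Take $G,H$ from (8) for a pair of agents. By (4), $G$ is an analytic diffeomorphism onto $(-1,1)$. Let $h=H\circ G^{-1}$.

We claim that $h$ is not a polynomial on $(-1/2,1/2)$. Otherwise $H=h(G)$ would hold on all of $\mathbb C$. On the positive imaginary axis, $G_1/\mathrm i$ and $G_2/\mathrm i$ are positive and unbounded. Hence $|H|\le C|G|$ there, with $|G|\to\infty$, which forces $\deg h\le1$. But $h(0)=0$ and $h(1)=H(+\infty)=0$, so $H\equiv0$. This contradicts (5).

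For each $k\ge0$, choose $\beta\in(-1/2,1/2)$ with $h^{(k)}(\beta)\ne0$. The $k$-th difference quotients of $\lambda\mapsto h(\lambda\langle\omega,p\rangle+\beta)$ at zero converge to $h^{(k)}(\beta)\langle\omega,p\rangle^k$, uniformly on $\mathcal B$. Such powers span all polynomials. By the Weierstrass theorem, there are matrices $P,\Omega$ and a vector $\beta\in\mathbb R^N$ such that, on $\mathcal B$,

$$\|\Omega p+\beta\|_\infty\le\tfrac12,\qquad |P\,h(\Omega p+\beta)-p-V(p)|\le\varepsilon/2,$$

where $h$ acts coordinatewise. Since $h(0)=0$, we can append units with zero input to make $P$ surjective.

Use $N$ pairs of agents, with coordinates $x,y\in\mathbb R^N$ as in Appendix B.2. Let $p=Px$, and set

$$Q=-\tfrac12|x|^2-\tfrac K2|y|^2+\langle y,\Omega Px+\beta\rangle-\|y\|_1 .$$

For large $K$, this is strongly concave and has the stated form up to a constant, with $Wa=y$. Its quadratic part is treated exactly, so

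$$\dot p=-p+P\,H(y/\sigma)+O(|y|),\qquad \dot y=-Ky-G(y/\sigma)+\Omega p+\beta .$$

Let $\eta=G^{-1}(3/4)$. A solution starting at $y=0$ stays in the layer $\|y\|_\infty\le\eta\sigma$ while $p\in\mathcal B$, and $\dot p$ is bounded there. Estimate (11) now applies with $A=1$ and $\tau^*=G^{-1}(\Omega p+\beta)$. After time $C\sigma\log(1/\sigma)$, it gives

$$\dot p=-p+P\,h(\Omega p+\beta)+O(\sigma).$$

For small $\sigma$, the right-hand side is within $\varepsilon$ of $V(p)$. ∎
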